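\documentclass[12pt]{article}
\usepackage{latexsym,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\qquad$\Box$\medskip}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Sparse stable duality for the robust sum of non-negative convex
functions on $\R^{n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
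We determine how many terms of a robust sum are needed to recover its optimal
value under all linear perturbations in a given region at once. Let $f$ be the
robust sum, assumed proper, of an arbitrary family of non-negative lower
semicontinuous convex functions on $\R^{n}$, which may take the value
$+\infty$. Let $T$ be a centrally symmetric convex body such that the conjugate
of $f$ is within $\omega$ of an affine function on the double of $T$. We prove
that one can select and reweight at most $C_{n}\eps^{-\alpha}$ of the
functions, where
\[
\alpha=\max\left\{\frac{2n}{n+3},\ \frac{n-1}{2}\right\},
\]
so that the Fenchel dual of the resulting finite sum gives the optimal value of
the original problem within $\eps\omega$ for every perturbation in $T$. The
constant depends only on $n$, and no continuity assumption or constraint
qualification is required. The bound is optimal up to a constant factor in
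every dimension, already for positive parts of affine functions.
\end{abstract}

\noindent\textbf{Keywords} \ Robust sum function $\cdot$ Stable duality $\cdot$
Sparsification $\cdot$ Scenario reduction $\cdot$ $\eps$-subdifferential

\noindent\textbf{Mathematics Subject Classifications} \ 90C46 $\cdot$ 49N15
$\cdot$ 90C34 $\cdot$ 52A27

\section{Introduction}

Let $(f_{i})_{i\in I}$ be a family of proper functions from $\R^{n}$ to
$\R_{\infty}:=\R\cup\{+\infty\}$, and let $\mathcal{F}(I)$ be the set of
non-empty finite subsets of $I$. Dinh, Goberna and Volle \cite{DGV} introduced
the \textit{robust sum}
\[
f=\sum\nolimits_{i\in I}^{R}f_{i}:=\sup_{J\in\mathcal{F}(I)}\sum_{i\in J}f_{i}
\]
and attached to each linear perturbation $x^{\ast}$ the pair of problems
\begin{align*}
(\mathrm{RP}_{x^{\ast}})\quad&\inf_{x}\,[f(x)-\langle x^{\ast},x\rangle],\\
(\mathrm{RD}_{x^{\ast}})\quad&\sup\Big\{-\sum_{i\in J}f_{i}^{\ast}(x_{i}^{\ast})
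:\ J\in\mathcal{F}(I),\ \sum_{i\in J}x_{i}^{\ast}=x^{\ast}\Big\}.
\end{align*}
Working in locally convex spaces, they characterized the families for which the
two values agree at every $x^{\ast}$, a property called stable zero duality
gap. The appeal of the dual problem is that each of its feasible points
involves only finitely many functions. However, the set $J$ depends on
$x^{\ast}$ and on the accuracy required, and the theory says nothing about its
size. We ask how large a single set $J$ has to be in order to serve a whole
region of perturbations.

No general bound exists if the selected functions must keep the coefficient one
(Remark \ref{RemW}), so we allow weights. Let $\R_{+}^{(I)}$ be the set of
non-negative families $w=(w_{i})_{i\in I}$ with finite support. For $w\neq0$
and $J=\supp w$ we put $f_{w}:=\sum_{i\in J}w_{i}f_{i}$ and consider the
Fenchel dual of this finite sum,
\[
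(\mathrm{RD}_{x^{\ast}}^{w})\quad\sup\Big\{-\sum_{i\in J}w_{i}f_{i}^{\ast}
(x_{i}^{\ast}):\ \sum_{i\in J}w_{i}x_{i}^{\ast}=x^{\ast}\Big\}.
\]

A first example, taken from \cite{DGV}, is the best robust-$L_{p}$ approximate
solution of an infinite linear system, where $f_{i}(x)=((\langle
a_{i},x\rangle-b_{i})^{+})^{p}$ and $p\geq1$. Although each $f_{i}$ is
continuous, their sum may take the value $+\infty$. A second example is convex
semi-infinite programming. Here some of the $f_{i}$ are indicator functions,
and choosing $J$ means discretizing the constraints. A third example is
two-stage stochastic programming with countably many scenarios and non-negative
convex costs. Then $f_{i}$ is the recourse cost of scenario $i$ multiplied by
its probability, and choosing $w$ is a form of scenario reduction \cite{DGR}.
Without relatively complete recourse, each $f_{i}$ acts both as a cost and as a
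constraint.

Our purpose is to answer the question for non-negative, convex, lower
semicontinuous (lsc) functions on $\R^{n}$ whose robust sum is proper. Put
\begin{equation}\label{alpha}
\beta:=\frac{2n}{n+3},\qquad\alpha:=\max\Big\{\beta,\ \frac{n-1}{2}\Big\},
\end{equation}
so that $\alpha=\frac12,\frac45,1$ for $n=1,2,3$, and $\alpha=\frac{n-1}{2}$
for $n\geq3$. Let $T$ be a centrally symmetric convex body, and assume that
$f^{\ast}$ is within $\omega$ of an affine function on the concentric double of
$T$. Every interior point of $\dom f^{\ast}$ is the center of such a body.
Theorem \ref{ThMain} provides, for each $\eps\in\left]0,1\right]$, a weight $w$
with
\[
\card\supp w\leq C_{n}\,\eps^{-\alpha}\quad\text{and}\quad
\big|\inf(\mathrm{RP}_{x^{\ast}})-\sup(\mathrm{RD}_{x^{\ast}}^{w})\big|\leq
\eps\omega,\ \ \forall x^{\ast}\in T.
\]
Theorem \ref{ThLow} shows that the order $\eps^{-\alpha}$ cannot be improved in
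any dimension. The dimension is fixed throughout, and we do not estimate the
growth of $C_{n}$.

Duality and subdifferential calculus for infinite sums have been developed in
\cite{LN,DGV,LV,HKL1,HKL2}, without bounds of this kind. Each of the two
exponents in (\ref{alpha}) is known from a special case. The exponent
$\frac{n-1}{2}$ governs the approximation of convex bodies by polytopes
\cite{Dud,BI}, which corresponds to pure constraints. The exponent $\beta$
governs the approximation of zonoids in $\R^{n+1}$ by zonotopes, which
corresponds to finite-valued sums of absolute values of affine functions. There
the lower bound is due to Bourgain, Lindenstrauss and Milman \cite{BLM}, and
the matching upper bound to Matou\v{s}ek \cite{Mat} for $n\geq4$ and to Siegel
\cite{Sie} for $n=2,3$. For sums of norms there are also bounds of order about
$n\eps^{-2}$, aimed at high dimensions (see \cite{JLLS}, and \cite{RR} for
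zonotopes).

The general case does not split into these two. A sum of convex functions may
become steep along a non-convex hypersurface, and different terms may matter at
each distance from it. We show that these intermediate scales cost no more than
the worse of the two special cases. The most delicate dimension is $n=3$, where
the exponents coincide and treating the scales separately would lose a factor
$\log(1/\eps)$.

Section 2 introduces a linear measure of the distance from a convex function to
the affine ones. Section 3 reweights a finite sum on many regions at once. It
follows the halving and chaining scheme of \cite{Mat,Sie}, with Minty's
parametrization \cite{Min} in place of their covering lemmas for half-spaces.
Section 4 covers the domain of a convex function by cells in which it satisfies
a quadratic bound. The ideas used there come from Macbeath regions \cite{ELR},
their relation with polarity \cite{AAFM}, and the affine rescaling of sections
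\cite{Caf}. Section 5 combines these tools for extended real-valued functions.
Section 6 contains the main theorem and a consequence for Lipschitz
perturbations, and Section 7 gives the lower bounds.

\section{Some rules for the defect of a convex function}

We denote by $|\cdot|$ the Euclidean norm, by $\B$ the closed unit ball of the
space at hand, and by $\Gamma(\R^{n})$ the set of proper lsc convex functions.
The conjugate of $\psi$ is $\psi^{\ast}$, and its $\eps$-subdifferential at $x$
is $\partial^{\eps}\psi(x)$. The letters $C$ and $c$ stand for positive
constants that depend only on the dimension and may change from line to line.

A \textit{symmetric body} is a centrally symmetric compact convex set $M$ with
non-empty interior. Its center is $c_{M}$, and $\lambda M$ is its dilate by
$\lambda$ about $c_{M}$. We use John's theorem in the following form: a compact
convex set $K\subset\R^{n}$ with non-empty interior contains an ellipsoid $E$
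with $K\subset nE$, and if $K$ is symmetric one can take $E$ concentric with
$K$.

A \textit{tangent} of a convex function $\psi$ at $x$ is an affine minorant
$\ell$ with $\ell(x)=\psi(x)$. Writing
$D\psi(x,v):=\psi(x+v)+\psi(x-v)-2\psi(x)$, we have, for such an $\ell$,
\begin{equation}\label{tan}
0\leq(\psi-\ell)(x+v)\leq D\psi(x,v).
\end{equation}

If $\psi$ is convex and finite on a neighborhood of $3M$, its \textit{defect}
on $M$ is
\[
\Delta_{M}(\psi):=\frac{1}{\vol(3M)}\int_{3M}\psi-\psi(c_{M})\geq0.
\]
The defect is linear in $\psi$, vanishes on affine functions, and is invariant
under affine changes of variables. If $0\leq\psi-\ell\leq a$ on $3M$ for some
affine $\ell$, then $\Delta_{M}(\psi)\leq a$. The next lemma gives a converse.

\begin{lemma}\label{LemDef}
Let $\psi$ be as above and let $\ell$ be a tangent of $\psi$ at $c_{M}$.\newline
$(i)$ One has $0\leq\psi-\ell\leq3^{n}\Delta_{M}(\psi)$ on $2M$.\newline
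$(ii)$ If $c_{M}+\B\subset M$, then $\psi-\ell$ coincides on $M$ with a convex
function that is $3^{n}\Delta_{M}(\psi)$-Lipschitz on $\R^{n}$.
\end{lemma}

\textit{Proof.} The function $\psi-\ell$ is non-negative and has mean
$\Delta_{M}(\psi)$ on $3M$. For $x\in2M$, its value at $x$ is at most its mean
on $x+(M-c_{M})\subset3M$. This gives $(i)$. Under the assumption of $(ii)$ we
have $M+\B\subset2M$, so the tangents of $\psi-\ell$ at points of $M$ have
slope at most $3^{n}\Delta_{M}(\psi)$. Their supremum is the required function.
\qed

\begin{lemma}\label{LemSq}
If $\psi$ is convex and $L$-Lipschitz on $\R^{n}$ and $\eta>0$, then
\[
\int_{2\B}\Delta_{x+\eta\B}(\psi)^{2}\,dx\leq C\eta^{3}L^{2}.
\]
\end{lemma}

\textit{Proof.} The number $\Delta_{x+\eta\B}(\psi)$ is the mean of
$\frac12D\psi(x,v)$ over $|v|\leq3\eta$, hence it is at most $3\eta L$. On a
line parallel to $v$, the derivative of $\psi$ increases by at most $2L$, so
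the integral of $D\psi(\cdot,v)$ along that line is at most $2L|v|^{2}$. Thus
$\int_{2\B}\Delta_{x+\eta\B}(\psi)\,dx\leq C\eta^{2}L$, and the two estimates
give the result. \qed

\section{Reweighting of finite sums}

By a \textit{system} in the unknown $y\in\R^{N}$ we mean a finite or countable
set of inequalities $|\langle v_{\nu},y\rangle|\leq\lambda_{\nu}|v_{\nu}|$,
with $v_{\nu}\in\R^{N}$ and $\lambda_{\nu}\geq0$. Its \textit{cost} is
$\sum_{\nu}\exp(-\lambda_{\nu}^{2}/16)$. In particular, a homogeneous linear
equation costs $1$.

\begin{lemma}[Partial coloring, Lovett and Meka \cite{LM}]\label{LemLM}
A system of cost at most $N/16$ has a solution $y\in[-1,1]^{N}$ with at least
$N/2$ coordinates in $\{-1,1\}$.
\end{lemma}

In \cite{LM} the system is finite, and $N/2$ coordinates are found within an
arbitrarily small distance of $\{-1,1\}$. The form above follows by
compactness.

\begin{lemma}\label{LemChain}
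Let $(\psi_{i})_{i\in U}$ be a finite family of convex functions, finite on a
neighborhood of $3M$. Let $a:=(\sum_{i}\Delta_{M}(\psi_{i})^{2})^{1/2}$ and
$k\geq1$. There is a system of cost at most $Ck$ whose solutions $y\in\R^{U}$
satisfy
\[
\Big|\sum_{i\in U}y_{i}\psi_{i}(x)\Big|\leq Ca\,k^{-3/(2n)},\ \forall x\in M.
\]
\end{lemma}

\textit{Proof.} We may assume that $\B\subset M\subset n\B$. Take tangents
$\ell_{i}$ of $\psi_{i}$ at $0$, and include in the system the $n+1$ equations
expressing $\sum_{i}y_{i}\ell_{i}=0$. This settles the case $a=0$. By Lemma
\ref{LemDef}, we may now suppose that $\psi_{i}$ is convex and
$L_{i}$-Lipschitz on $\R^{n}$, with $\sum_{i}L_{i}^{2}=9^{n}a^{2}$. By
homogeneity we take $\sum_{i}L_{i}^{2}=1$.

The function $\Psi:=\sum_{i}L_{i}\psi_{i}$ is $1$-Lipschitz. For $z\in\R^{n}$
let $x(z)$ minimize $\Psi+\frac12|\cdot-z|^{2}$, and choose
$p_{i}(z)\in\partial\psi_{i}(x(z))$ such that
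\[
z=x(z)+\sum_{i}L_{i}p_{i}(z).
\]
The map $x(\cdot)$ is $1$-Lipschitz, and each point of $M$ is of the form
$x(z')$ with $z'\in Q:=[-n-1,n+1]^{n}$. Write $\psi:=(\psi_{i})_{i\in U}$, and
define an affine map $A_{z}:\R^{n}\to\R^{U}$ by
\[
A_{z}(x):=\big(\psi_{i}(x(z))+\langle p_{i}(z),x-x(z)\rangle\big)_{i\in U}.
\]
For $x=x(z')$, the coordinates of $e:=\psi(x)-A_{z}(x)$ satisfy
\[
0\leq e_{i}\leq\langle p_{i}(z')-p_{i}(z),\,x(z')-x(z)\rangle.
\]
It follows that $e_{i}\leq2L_{i}|z-z'|$ and
$\sum_{i}L_{i}e_{i}\leq|z-z'|^{2}$. Consequently,
\begin{equation}\label{minty}
|\psi(x)-A_{z}(x)|^{2}\leq2|z-z'|^{3}\quad\text{when }x=x(z').
\end{equation}

At level $t=0,1,\dots$, divide $Q$ into $2^{nt}$ equal cubes. Choose $t_{0}$
with $2^{nt_{0}}\leq k<2^{n(t_{0}+1)}$. To a cube of level $t_{0}$ and center
$z$ we attach the linear span of the range of $A_{z}$. To a cube of level
$t>t_{0}$ and center $z$, whose parent has center $\bar z$, we attach the span
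of the range of $A_{z}-A_{\bar z}$. These subspaces have dimension at most
$n+1$. For each vector $v$ of an orthonormal basis of each of them we require
\[
|\langle v,y\rangle|\leq4\sqrt{(n+1)(t-t_{0})}.
\]
The cost is at most
$\sum_{t\geq t_{0}}(n+1)2^{nt}\exp(-(n+1)(t-t_{0}))\leq Ck$.

Let $x=x(z')\in M$, and let $z_{t}$ be the centers of nested cubes containing
$z'$. By (\ref{minty}),
\[
\psi(x)=A_{z_{t_{0}}}(x)+\sum_{t>t_{0}}(A_{z_{t}}-A_{z_{t-1}})(x),
\]
and the term of index $t>t_{0}$ has norm at most $C2^{-3t/2}$. So every
solution $y$ satisfies
$|\langle y,\psi(x)\rangle|\leq C\sum_{t>t_{0}}\sqrt{t-t_{0}}\,2^{-3t/2}\leq
Ck^{-3/(2n)}$. \qed

\begin{definition}
Let $I$ be finite and $\eps>0$. A block consists of a family $(g_{i})_{i\in I}$
of convex functions from $\R^{n}$ to $\R_{\infty}$ and a non-empty finite set
$\mathcal{M}$ of symmetric bodies, such that each $g_{i}$ is finite on a
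neighborhood of each $3M$. When $n\leq2$ we require $\card\mathcal{M}=1$. The
size of the block is
\[
\card\mathcal{M}+\Big(\frac{\Phi}{\eps}\Big)^{\beta},\qquad\text{where}\quad
\Phi:=\sum_{i\in I}\Big(\sum_{M\in\mathcal{M}}\Delta_{M}(g_{i})^{2}\Big)^{1/2}.
\]
\end{definition}

For a block with a single body $M$, one simply has
$\Phi=\Delta_{M}(\sum_{i}g_{i})$.

\begin{proposition}[Simultaneous reweighting]\label{PropRew}
Let $I$ be finite and $(b_{i})_{i\in I}\subset\R^{q}$, with $q\geq1$. Consider
finitely many blocks $((g_{ij})_{i\in I},\mathcal{M}_{j})$, of sizes $m_{j}$.
There is $w\in\R_{+}^{I}$ such that
\[
\card\supp w\leq C\Big(q+\sum_{j}m_{j}\Big),\qquad
\sum_{i}w_{i}b_{i}=\sum_{i}b_{i},
\]
and $|\sum_{i}(w_{i}-1)g_{ij}|\leq\eps$ on $M$, for all $j$ and all
$M\in\mathcal{M}_{j}$.
\end{proposition}

\textit{Proof.} Put $m:=q+\sum_{j}m_{j}$,
$\phi_{ij}:=(\sum_{M\in\mathcal{M}_{j}}\Delta_{M}(g_{ij})^{2})^{1/2}$ and
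$\Phi_{j}:=\sum_{i}\phi_{ij}$. We start from $w_{i}=1$ and reduce the support
in rounds, keeping
\begin{equation}\label{inv}
\sum_{i}w_{i}b_{i}=\sum_{i}b_{i}\quad\text{and}\quad
\sum_{i}w_{i}\phi_{ij}=\Phi_{j},\ \forall j.
\end{equation}

Let $N:=\card\supp w$. Given $\kappa\geq1$, put $k_{j}:=\kappa m_{j}$. We form
a system in $y\in\R^{\supp w}$, beginning with the equations
$\sum_{i}y_{i}w_{i}b_{i}=0$. For each $j$ we add
$\sum_{i}y_{i}w_{i}\phi_{ij}=0$, and $y_{i}=0$ for the at most $k_{j}$ indices
with $w_{i}\phi_{ij}>\Phi_{j}/k_{j}$. Let $U_{j}$ be the set of the other
indices in $\supp w$. For $M\in\mathcal{M}_{j}$ put
$a_{M}^{2}:=\sum_{i\in U_{j}}\Delta_{M}(w_{i}g_{ij})^{2}$. Then
\[
\sum_{M\in\mathcal{M}_{j}}a_{M}^{2}=\sum_{i\in U_{j}}w_{i}^{2}\phi_{ij}^{2}
\leq\frac{\Phi_{j}^{2}}{k_{j}}=:a^{2}.
\]
Take $k_{M}:=k_{j}$ if $n\leq2$, and $k_{M}:=1+k_{j}a_{M}^{2}/a^{2}$ if
$n\geq3$, with $0/0:=0$. In both cases, since $a_{M}\leq a$,
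\[
\sum_{M\in\mathcal{M}_{j}}k_{M}\leq2k_{j},\qquad
a_{M}k_{M}^{-3/(2n)}\leq a\,k_{j}^{-3/(2n)}=\Phi_{j}k_{j}^{-1/\beta}
\leq\eps\kappa^{-1/\beta}.
\]
Finally, for each $j$ and $M\in\mathcal{M}_{j}$, we add the system of Lemma
\ref{LemChain} for $(w_{i}g_{ij})_{i\in U_{j}}$ and $k_{M}$.

The total cost is at most $C_{1}\kappa m$, with $C_{1}$ depending only on $n$.
We choose $\kappa:=N/(16C_{1}m)$, provided that this number is at least $1$,
and apply Lemma \ref{LemLM}. Replacing $y$ by $-y$ if necessary, we get
$y_{i}=-1$ for at least $N/4$ indices. The new weights $w_{i}(1+y_{i})$ satisfy
(\ref{inv}), and at most $3N/4$ of them are non-zero. On each
$M\in\mathcal{M}_{j}$, the sum $\sum_{i}w_{i}g_{ij}$ has changed by at most
$C\eps\kappa^{-1/\beta}$.

We repeat this as long as $\kappa\geq\kappa_{0}$, where $\kappa_{0}\geq1$ is a
constant. Each round multiplies $\kappa$ by at most $3/4$, so the changes add
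up to at most $C\eps\kappa_{0}^{-1/\beta}$. This is at most $\eps$ for a
suitable $\kappa_{0}$. At the end, $N<16C_{1}\kappa_{0}m$. \qed

\section{Quadratic bounds for a convex function}

In this section $u$ is a finite convex function on $\R^{d}$, with $d\geq1$. A
\textit{cell} for $u$ is a pair $(E,H)$, formed by an ellipsoid $E$ and a
height $H>0$, such that $0\leq u-\ell\leq H$ on $4E$ for some affine $\ell$.

In the next two lemmas we assume that $u$ is $1$-Lipschitz. We put
$U:=u+|\cdot|^{2}$ and, for $h>0$,
\[
S(\theta,h):=\{v\in\R^{d}:DU(\theta,v)\leq h\}.
\]
The function $DU(\theta,\cdot)$ is even and convex, and
\begin{equation}\label{DU}
2|v|^{2}\leq DU(\theta,v)\leq2|v|+2|v|^{2}.
\end{equation}
Hence $S(\theta,h)$ is a symmetric body contained in $\sqrt{h}\,\B$, and
$S(\theta,\lambda h)\subset\lambda S(\theta,h)$ for $\lambda\geq1$.

\begin{lemma}\label{LemSec}
$(i)$ If $\theta'\in\theta+\frac12S(\theta,h)$, then
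$S(\theta,h)\subset3S(\theta',h)$.\newline
$(ii)$ One can attach to each $(\theta,h)\in\B\times\left]0,1\right]$ an
ellipsoid $P(\theta,h)\subset5\B$ in such a way that
\[
\vol P(\theta,h)\,\vol S(\theta,h)\geq ch^{d},
\]
and that $\theta'+S(\theta',h')\subset\theta+32d\,S(\theta,h)$ whenever
$h'\leq h$ and $P(\theta',h')$ meets $P(\theta,h)$.
\end{lemma}

\textit{Proof.} $(i)$ Subtracting a tangent, we may suppose that
$U\geq0=U(\theta)$. For $a,b\in S(\theta,h)$, convexity gives
\[
DU(\theta+\tfrac{a}{2},\tfrac{b}{2})\leq U(\theta+a)+\tfrac12DU(\theta,b)
\leq\tfrac32h,
\]
so that $b\in3S(\theta+\frac{a}{2},h)$.

$(ii)$ The set $\partial^{h}U(\theta)$ is contained in $5\B$, because
$U(\theta+v)-U(\theta)\leq4$ for $|v|=1$. It has non-empty interior because $U$
is strongly convex. By John's theorem,
\[
p_{0}+G\subset\partial^{h}U(\theta)\subset p_{0}+d\,G
\]
for some $p_{0}$ and some ellipsoid $G$ centered at $0$. Let $s_{G}$ be the
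support function of $G$, and put $P(\theta,h):=p_{0}+\frac12G$. We claim that
\begin{equation}\label{polar}
s_{G}(v)\leq\frac{h}{4d}\ \Longrightarrow\ v\in S(\theta,h).
\end{equation}
Take $p\in\partial U(\theta)$ and $p'\in\partial U(\theta+v)$, and put
$b:=\langle p'-p,v\rangle\geq0$. Then $p'\in\partial^{b}U(\theta)$. If $b>0$,
it follows that $p+\min\{1,h/b\}(p'-p)\in\partial^{h}U(\theta)$, whence
$\min\{b,h\}\leq2d\,s_{G}(v)\leq h/2$. Therefore
\[
U(\theta+v)-U(\theta)-\langle p,v\rangle\leq b\leq h/2.
\]
Adding the same inequality for $-v$, we get (\ref{polar}). The volume estimate
follows, as the product of the volumes of $G$ and of its polar depends only on
$d$.

Now let $p\in P(\theta,h)\cap P(\theta',h')$ with $h'\leq h$, and put
$V:=U-\langle p,\cdot\rangle$. Since $p+\frac12G\subset\partial^{h}U(\theta)$,
\[
V(\xi)\geq V(\theta)+\tfrac12s_{G}(\xi-\theta)-h,\ \forall\xi\in\R^{d}.
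\]
Since $p\in\partial^{h'}U(\theta')$, we have $V\geq V(\theta')-h'$. For
$\xi=\theta'+v$ with $v\in S(\theta',h')$, this gives
\[
V(\xi)\leq2V(\theta')-V(\theta'-v)+h'\leq V(\theta')+2h'\leq V(\theta)+3h.
\]
Hence $s_{G}(\xi-\theta)\leq8h$, and $\xi-\theta\in32d\,S(\theta,h)$ by
(\ref{polar}). \qed

\begin{lemma}\label{LemStep}
There is a constant $\Lambda\geq16$, depending only on $d$, with the following
property. For each $\tau>0$ there are finitely many cells $(E_{j},H_{j})$ for
$u$, with $4E_{j}\subset2\B$ and $\sum_{j}H_{j}^{d/2}\leq\frac12$, such that
each pair $(\theta,h)$ with $\theta\in\B$ and $h\geq\tau$ satisfies one of the
following conditions:\newline
$(a)$ $Du(\theta,v)\leq\max\{h,\Lambda|v|^{2}\}$ for all $v\in\R^{d}$,\newline
$(b)$ $\theta\in E_{j}$ and $h\leq H_{j}$ for some $j$.
\end{lemma}

\textit{Proof.} Let $\Lambda\geq16$. Call such a pair \textit{thin} if
$S(\theta,h)$ does not contain $\sqrt{h/\Lambda}\,\B$. If $(a)$ fails at some
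$v$, then $(\theta,\max\{h,\Lambda|v|^{2}\})$ is thin. It is thus enough to
obtain $(b)$ for thin pairs. For a thin pair, (\ref{DU}) yields $h\leq1$ and
$\frac{\tau}{4}\B\subset S(\theta,h)$. Moreover, $S(\theta,h)$ lies in a slab
of half-width $\sqrt{h/\Lambda}$, so
\begin{equation}\label{thin}
\vol S(\theta,h)\leq2^{d}\Lambda^{-1/2}h^{d/2}.
\end{equation}

Put $\kappa:=1/(76d)$. We select thin pairs $(\theta_{j},h_{j})$ one after
another, writing $S_{j}:=S(\theta_{j},h_{j})$. At each step we consider the
thin pairs whose set $\theta+\kappa S(\theta,h)$ misses those already selected,
and take one whose height exceeds half the supremum of their heights. The
selected sets are disjoint, lie in $2\B$ and contain balls of a fixed radius,
so the process stops. Take ellipsoids $G_{j}$ centered at $0$ with
$G_{j}\subset S_{j}\subset d\,G_{j}$, and put
\[
E_{j}:=\theta_{j}+\tfrac14G_{j},\qquad H_{j}:=2h_{j}.
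\]
By (\ref{tan}) these are cells for $u$, and $4E_{j}\subset2\B$.

Let $(\theta,h)$ be thin. There are an index $j$ with $h\leq2h_{j}$ and a point
$z$ common to $\theta+\kappa S(\theta,h)$ and $\theta_{j}+\kappa S_{j}$. Lemma
\ref{LemSec}$(i)$ gives $S_{j}\subset3S(z,h_{j})$. Hence
$\theta_{j}\in z+\frac12S(z,h_{j})$, and so $S(z,h_{j})\subset3S_{j}$. By the
same lemma,
\[
S(\theta,h)\subset3S(z,h)\subset6S(z,h_{j})\subset18S_{j}.
\]
Thus $\theta\in\theta_{j}+19\kappa S_{j}\subset E_{j}$, which is $(b)$.

It remains to bound the heights. For $k\in\mathbb{Z}$, let $J_{k}$ be the set
of those $j$ with $2^{k}\leq h_{j}^{d/2}/\vol S_{j}<2^{k+1}$. Go through
$J_{k}$ by decreasing height, and retain $j$ when
$P_{j}:=P(\theta_{j},h_{j})$ misses the ellipsoids already retained. Let
$J_{k}'$ be the set of retained indices. By Lemma \ref{LemSec}$(ii)$, the
disjoint sets $\theta_{j}+\kappa S_{j}$, $j\in J_{k}$, are covered by the sets
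$\theta_{j}+32d\,S_{j}$, $j\in J_{k}'$. Consequently,
\[
\sum_{j\in J_{k}}\vol S_{j}\leq C\sum_{j\in J_{k}'}\vol S_{j}
\leq C4^{-k}\sum_{j\in J_{k}'}\frac{h_{j}^{d}}{\vol S_{j}}
\leq C4^{-k}\sum_{j\in J_{k}'}\vol P_{j}\leq C4^{-k},
\]
and $\sum_{j\in J_{k}}h_{j}^{d/2}\leq C2^{-k}$. By (\ref{thin}), $J_{k}$ is
empty unless $2^{k+1}>2^{-d}\Lambda^{1/2}$. Hence
$\sum_{j}H_{j}^{d/2}\leq C\Lambda^{-1/2}$, with $C$ independent of $\Lambda$,
and it suffices to take $\Lambda$ large. \qed

We now drop the Lipschitz assumption and iterate this construction.

\begin{proposition}[Decomposition into cells]\label{PropCell}
Let $(E_{0},H_{0})$ be a cell for $u$, and let $0<\eps\leq H_{0}$. There is a
finite set $\mathcal{C}$ of cells, with heights in $[\eps,H_{0}]$ and
\begin{equation}\label{mass}
\sum_{(E,H)\in\mathcal{C}}H^{d/2}\leq2H_{0}^{d/2},
\end{equation}
with the following property. For all $\theta\in E_{0}$ and
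$h\in[\eps,H_{0}]$, there is $(E,H)\in\mathcal{C}$ such that $\theta\in E$,
$h\leq H$ and
\begin{equation}\label{reg}
Du(\theta,v)\leq\max\{h,\|v\|^{2}\}\quad\text{whenever }\|v\|^{2}\leq H.
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm for which $E$ is a ball of radius
$\sqrt{\Lambda H}$.
\end{proposition}

\textit{Proof.} Let $(E,H)$ be a cell with affine function $\ell$, and let $A$
be an affine bijection with $A(\B)=E$. The function $((u-\ell)\circ A)/H$ takes
values in $[0,1]$ on $4\B$. It therefore coincides on $2\B$ with a convex
$1$-Lipschitz function on $\R^{d}$. We apply Lemma \ref{LemStep} to the latter
with $\tau=\eps/H$. Those pairs $(A(E_{j}),HH_{j})$ that have height at least
$\eps$ will be called the children of $(E,H)$. They are cells for $u$, and
their heights, raised to the power $d/2$, add up to at most $\frac12H^{d/2}$.
Each $(\theta,h)\in E\times[\eps,H]$ either satisfies (\ref{reg}) or belongs to
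$E'\times[\eps,H']$ for some child $(E',H')$.

Let $\mathcal{C}$ consist of $(E_{0},H_{0})$ and all its descendants. Heights
decrease geometrically from one generation to the next, so $\mathcal{C}$ is
finite and has the required properties. \qed

For $d=0$ the proposition holds trivially with $\mathcal{C}=\{(E_{0},H_{0})\}$.
This case will be used when $n=1$.

\section{Finite sums of extended real-valued functions}

In this section $I$ is finite, $0<\eps\leq1$, $d:=n-1$, and we assume that
\begin{equation}\label{norm}
(F_{i})_{i\in I}\subset\Gamma(\R^{n}),\qquad F_{i}\geq0=F_{i}(0),\qquad
F:=\sum_{i\in I}F_{i}\leq1\ \text{ on }\B.
\end{equation}
Then $F^{\ast}\geq0=F^{\ast}(0)$, and for $s\geq0$ the set
$\partial^{s}F(0)=[F^{\ast}\leq s]$ is contained in $(1+s)\B$.

Fix one of the $2n$ maps $\pi:\R^{d}\to\R^{n}$ that insert a coordinate $1$ or
$-1$ at a given position. We describe points by $x=\pi(\theta)/r$, with $r>0$,
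and put
\[
g_{i}(\theta,r):=rF_{i}(\pi(\theta)/r),\qquad g:=\sum_{i\in I}g_{i},
\]
with the value $+\infty$ for $r\leq0$. These functions are non-negative, convex
on $\R^{d}\times\R$, and non-increasing in $r$. We also put
\[
\sigma_{s}(\theta):=\max\{\langle\zeta,\pi(\theta)\rangle:\zeta\in
\partial^{s}F(0)\},\quad s\geq0.
\]
This is convex and $(1+s)$-Lipschitz in $\theta$, and concave and
non-decreasing in $s$. From $F=F^{\ast\ast}$ we get
\begin{equation}\label{gsup}
g(\theta,r)=\sup_{s\geq0}\,[\sigma_{s}(\theta)-sr],\ \forall r>0.
\end{equation}
Finally, we define the continuous non-negative functions
\[
\rho:=\sigma_{3}-\sigma_{2},\qquad\gamma:=2\sigma_{2}-\sigma_{1}-\sigma_{3}.
\]
The next lemma shows that $g$ has bounded slope in $r$ above the graph of
$\rho$.

\begin{lemma}\label{LemWall}
For $r>\rho(\theta)$ one has
\begin{equation}\label{wall}
0\leq g(\theta,r)-\sigma_{2}(\theta)+2r\leq
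\max\{2(r-\rho(\theta)),\,\gamma(\theta)\}.
\end{equation}
Moreover, the slopes of $g(\theta,\cdot)$ on $]\rho(\theta),+\infty[$ belong to
$[-3,0]$.
\end{lemma}

\textit{Proof.} Put $h:=r-\rho(\theta)$ and $\phi(s):=\sigma_{s}(\theta)-sr$.
The function $\phi$ is concave, with $\phi(3)-\phi(2)=-h$ and
$\phi(2)-\phi(1)=\gamma(\theta)-h$. Hence $\phi\leq\phi(2)+2h$ on $[0,2]$,
$\phi\leq\phi(2)+\gamma(\theta)$ on $[2,3]$, and $\phi\leq\phi(3)$ on
$[3,+\infty[$. This proves (\ref{wall}). It also shows that the supremum in
(\ref{gsup}) can be restricted to $s\in[0,3]$, which gives the second
assertion. \qed

In particular, all the $g_{i}$ are finite on the open set
$\{r>\rho(\theta)\}$. We are going to approximate $g$ on
\[
W:=\big\{(\theta,r):\ \theta\in[-1,1]^{d},\
\sigma_{2}(\theta)-\sigma_{1}(\theta)+\eps\leq r\leq4\sqrt{n}+1\big\}.
\]
The function $u:=100(\sigma_{1}+\sigma_{2}+\sigma_{3})$ is $900$-Lipschitz, so
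$E_{0}:=\sqrt{n}\,\B$ and $H_{0}:=7200\sqrt{n}$ form a cell for it. Let
$\mathcal{C}$ be given by Proposition \ref{PropCell}.

Fix $(E,H)\in\mathcal{C}$. After a linear change of the variable $\theta$,
which affects neither the defects nor Lemma \ref{LemWall}, the norm in
(\ref{reg}) is $|\cdot|$. Put
\[
t_{k}:=(9/10)^{k}H,\qquad\delta_{k}:=\tfrac13\sqrt{t_{k}},
\]
for those $k\geq0$ with $t_{k}\geq\eps$. Let $\Theta_{k}$ be the set of
$\theta\in E$ that satisfy $\gamma(\theta)\leq t_{k}$ and (\ref{reg}) with
$h=t_{k}$. These sets decrease with $k$. Let $N_{k}$ be a maximal subset of
$\Theta_{k}$ whose points have mutual distances at least $\delta_{k}/2$. Since
$E$ has radius $\sqrt{\Lambda H}$,
\begin{equation}\label{count}
\card N_{k}\leq C(H/t_{k})^{d/2}.
\end{equation}
For $\theta\in N_{k}$, let $\ell_{\theta}$ be a tangent of $\sigma_{3}$ at
$\theta$ minus a tangent of $\sigma_{2}$ at $\theta$, and define the symmetric
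body
\[
M_{k,\theta}:=\big\{(\xi,r):\ |\xi-\theta|\leq\delta_{k},\
|r-\ell_{\theta}(\xi)-t_{k}|\leq t_{k}/4\big\}.
\]
We denote by $\mathcal{M}(E,H)$ the set of all these bodies.

\begin{lemma}\label{LemBox}
The bodies of the sets $\mathcal{M}(E,H)$, $(E,H)\in\mathcal{C}$, cover $W$.
Each $M=M_{k,\theta}$ satisfies
\begin{equation}\label{box}
\tfrac15t_{k}\leq r-\rho(\xi)\leq2t_{k},\ \forall(\xi,r)\in3M,
\qquad\text{and}\qquad\Delta_{M}(g)\leq5t_{k}.
\end{equation}
\end{lemma}

\textit{Proof.} Let $\theta\in N_{k}$ and $|v|\leq3\delta_{k}$. By (\ref{reg}),
$D\sigma_{s}(\theta,v)\leq t_{k}/100$ for $s=1,2,3$. By (\ref{tan}), on
$\theta+3\delta_{k}\B$ each of these three functions exceeds its tangents at
$\theta$ by at most $t_{k}/100$. In particular,
\begin{equation}\label{flat}
|\rho-\ell_{\theta}|\leq t_{k}/100\quad\text{on }\theta+3\delta_{k}\B,
\end{equation}
which gives the first part of (\ref{box}). As $\gamma\geq0$, we also have
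\[
\gamma(\theta+v)\leq\gamma(\theta+v)+\gamma(\theta-v)\leq2\gamma(\theta)
+2D\sigma_{2}(\theta,v)\leq3t_{k}.
\]
By (\ref{wall}), there is an affine function $\ell$ with
$0\leq g-\ell\leq5t_{k}$ on $3M$. This gives the second part.

Now let $(\xi,r)\in W$ and $h:=r-\rho(\xi)$, so that
$\gamma(\xi)+\eps\leq h\leq H_{0}$. Take the cell that Proposition
\ref{PropCell} assigns to $(\xi,h)$, and the index $k$ with
$\frac{9}{10}t_{k}<h\leq t_{k}$. Then $\xi\in\Theta_{k}$, so
$|\xi-\theta|\leq\delta_{k}/2$ for some $\theta\in N_{k}$. By (\ref{flat}),
$(\xi,r)\in M_{k,\theta}$. \qed

When $n=3$, (\ref{count}) and (\ref{box}) bound the sum of the defects of $g$
at each level $k$ by $CH$, and there are about $\log(H/\eps)$ levels. To avoid
this factor, we show that the defects of each $g_{i}$ decay in the $\ell^{2}$
sense as $k$ grows, except for an amount controlled by the increase of its
slope in $r$.

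\begin{lemma}\label{Lem3}
If $n=3$, then for each $(E,H)\in\mathcal{C}$ one has
\[
\sum_{i\in I}\Big(\sum_{M\in\mathcal{M}(E,H)}\Delta_{M}(g_{i})^{2}\Big)^{1/2}
\leq CH.
\]
\end{lemma}

\textit{Proof.} Let $l$ be an integer, to be fixed below, such that
$\eta:=(9/10)^{l/2}\leq1/10$. Thus $\delta_{k+l}=\eta\delta_{k}$ and
$t_{k+l}=\eta^{2}t_{k}$. To each $M=M_{k+l,\theta}$ we assign a parent
$M'=M_{k,\theta'}$ with $|\theta-\theta'|\leq\delta_{k}/2$. This is possible
because $\Theta_{k+l}\subset\Theta_{k}$. Let $\psi$ be one of the functions
$g_{i}$, and let $\partial_{r}\psi$ be its right derivative in $r$. Put
$e:=(0,1)\in\R^{2}\times\R$, and let $s$ range over
$[\frac{9}{10}t_{k},\frac{11}{10}t_{k}]$.

For $x=(\xi,r)\in3M$, convexity and (\ref{box}) give
\[
0\leq\psi(x)-2\psi(x+se)+\psi(x+2se)\leq2t_{k}\,V_{k}(\psi,\xi),
\]
where
\[
V_{k}(\psi,\xi):=\partial_{r}\psi(\xi,\rho(\xi)+3t_{k})
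-\partial_{r}\psi(\xi,\rho(\xi)+\tfrac15t_{k+l}).
\]
Let $b_{M}(\psi)$ be the mean of $2t_{k}V_{k}(\psi,\cdot)$ on the disc
$\theta+3\delta_{k+l}\B$. We average the above second difference over $3M$,
subtract its value at $c_{M}$, and use $\Delta_{M+2se}(\psi)\geq0$. This yields
\begin{equation}\label{extra}
\Delta_{M}(\psi)\leq2\inf_{s}\Delta_{M+se}(\psi)+b_{M}(\psi).
\end{equation}

We next claim that, for each $M'$ and with $C$ independent of $l$,
\begin{equation}\label{gain}
\sum_{M\text{ with parent }M'}\ \inf_{s}\Delta_{M+se}(\psi)^{2}
\leq C\eta\,\Delta_{M'}(\psi)^{2}.
\end{equation}
By (\ref{box}) and (\ref{flat}) we have $3M+se\subset M'$. On
$\theta+\delta_{k}\B$, the functions $\sigma_{2}$ and $\sigma_{3}$ exceed their
tangents at $\theta'$ by at most $t_{k}/100$. Hence the gradients of
$\ell_{\theta}$ and $\ell_{\theta'}$ differ by at most
$t_{k}/(50\delta_{k})$. We pass to the affine coordinates
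\[
\Big(\frac{\xi-\theta'}{\delta_{k}},\
\frac{4(r-\ell_{\theta'}(\xi)-t_{k})}{t_{k}}\Big).
\]
In them, $M'$ is the cylinder $\B\times[-1,1]$, and $3M+se$ lies within
distance $4\eta$ of its center. By Lemma \ref{LemDef}$(ii)$, up to an affine
function, $\psi$ coincides on $M'$ with a convex $27\Delta_{M'}(\psi)$-Lipschitz
function $\tilde\psi$ on $\R^{3}$. Suppose that $x$ belongs to the open
horizontal disc of radius $\eta/4$ about the center of $M+se$. Then
$3M+se\subset x+6\eta\B$, and Lemma \ref{LemDef}$(i)$ gives
\[
\Delta_{M+se}(\psi)\leq27\,\Delta_{x+3\eta\B}(\tilde\psi).
\]
As $s$ varies, these discs fill a vertical column of volume $\pi\eta^{2}/20$
contained in $2\B$. The columns of different bodies $M$ are disjoint, by the
choice of $N_{k+l}$. So the left hand side of (\ref{gain}) is at most
$C\eta^{-2}\int_{2\B}\Delta_{x+3\eta\B}(\tilde\psi)^{2}dx$, and (\ref{gain})
follows from Lemma \ref{LemSq}.

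We now fix $l$ so that $C\eta\leq1/16$ in (\ref{gain}). Put
\[
a_{k}(\psi):=\Big(\sum_{\theta\in N_{k}}\Delta_{M_{k,\theta}}(\psi)^{2}
\Big)^{1/2}.
\]
By (\ref{extra}) and (\ref{gain}),
$a_{k+l}(\psi)\leq\frac12a_{k}(\psi)+\sum_{\theta\in N_{k+l}}
b_{M_{k+l,\theta}}(\psi)$. We sum first over $k$ and then over $\psi=g_{i}$.
Since $\Delta_{M}$ and $b_{M}$ are additive, we obtain
\begin{equation}\label{total}
\sum_{i}\sum_{k}a_{k}(g_{i})\leq2\sum_{k<l}\sum_{\theta\in N_{k}}
\Delta_{M_{k,\theta}}(g)+2\sum_{k\geq l}\sum_{\theta\in N_{k}}
b_{M_{k,\theta}}(g).
\end{equation}
The first term on the right is at most $CH$, by (\ref{count}) and (\ref{box}).
The discs $\theta+3\delta_{k+l}\B$, $\theta\in N_{k+l}$, have area
$\pi\eta^{2}t_{k}$, lie in $2E$, and cover each point a bounded number of
times. Hence the second term is at most
\[
C\int_{2E}\sum_{k}V_{k}(g,\xi)\,d\xi.
\]
The intervals $[\frac15t_{k+l},3t_{k}]$ also cover each point a bounded number
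of times. By Lemma \ref{LemWall}, $\partial_{r}g(\xi,\cdot)$ increases by at
most $3$ on $]\rho(\xi),+\infty[$. So the integrand is bounded by a constant,
while $2E$ has area $4\pi\Lambda H$. The left hand side of (\ref{total}) is
thus at most $CH$, and it dominates the sum in the statement. \qed

\begin{lemma}\label{LemCover}
The set $W$ is covered by the bodies of finitely many blocks for
$(g_{i})_{i\in I}$ whose sizes add up to at most $C\eps^{-\alpha}$.
\end{lemma}

\textit{Proof.} Fix $(E,H)\in\mathcal{C}$. If $n\neq3$, we make one block out
of each body of $\mathcal{M}(E,H)$. By (\ref{count}) and (\ref{box}), and since
$t_{k}\geq\eps$, their total size is at most
\[
C\sum_{k}(H/t_{k})^{d/2}(t_{k}/\eps)^{\beta}\leq C(H/\eps)^{\alpha},
\]
because the sum is geometric and $\beta\neq d/2$. If $n=3$, we make a single
block out of $\mathcal{M}(E,H)$, unless this set is empty. By (\ref{count}) and
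Lemma \ref{Lem3}, its size is at most $CH/\eps=C(H/\eps)^{\alpha}$. As
$\alpha\geq d/2$ and $H\leq H_{0}$, summing over $\mathcal{C}$ and using
(\ref{mass}) completes the proof. \qed

We can now prove the main result of this section.

\begin{proposition}\label{PropCore}
Assume that (\ref{norm}) holds, and let $(b_{i})_{i\in I}\subset\R^{q}$. There
is $w\in\R_{+}^{I}$, with $\sum_{i}w_{i}b_{i}=\sum_{i}b_{i}$ and
$\card\supp w\leq C(q+\eps^{-\alpha})$, such that
\[
|F_{w}^{\ast}(\zeta)-F^{\ast}(\zeta)|\leq4\eps/\mu
\]
whenever $2\eps\leq\mu\leq1$ and $F^{\ast}\leq1$ on $\zeta+\mu\B$.
\end{proposition}

\textit{Proof.} By the theorem of Bronshtein and Ivanov \cite{BI}, the compact
convex set $Z:=[F^{\ast}\leq1]\subset2\B$ contains at most $C\eps^{-(n-1)/2}$
points $\zeta^{\nu}$ such that $Z\subset\co\{\zeta^{\nu}\}+\eps\B$. As $0$ is
interior to each $\dom F_{i}$, \cite[Theorem 16.4]{Roc} gives decompositions
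\[
\zeta^{\nu}=\sum_{i}\zeta_{i}^{\nu},\qquad
F^{\ast}(\zeta^{\nu})=\sum_{i}F_{i}^{\ast}(\zeta_{i}^{\nu}).
\]
We append all the vectors $(\zeta_{i}^{\nu},F_{i}^{\ast}(\zeta_{i}^{\nu}))$ to
$b_{i}$ and apply Proposition \ref{PropRew}. As blocks we take those of Lemma
\ref{LemCover}, for each of the $2n$ maps $\pi$, together with the block formed
by $(F_{i})_{i\in I}$ and $\frac14\B$, for which $\Phi\leq1$. We obtain a
weight $w$ of the required support size, with $|F_{w}-F|\leq\eps$ on
$\frac14\B$ and $|g_{w}-g|\leq\eps$ on $W$ for each $\pi$. By the appended
equations and Fenchel's inequality,
$F_{w}\geq\langle\zeta^{\nu},\cdot\rangle-1$ for each $\nu$. Hence
\begin{equation}\label{cone}
F_{w}(x)\geq\max_{\zeta'\in Z}\langle\zeta',x\rangle-1-\eps|x|,\
\forall x\in\R^{n}.
\end{equation}

Each $x$ with $|x|>\frac14$ can be written as $x=\pi(\theta)/r$ for some $\pi$,
with $\theta\in[-1,1]^{d}$ and $1/|x|\leq r\leq4\sqrt{n}$. We then consider the
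concave function $\phi(s):=\sigma_{s}(\theta)-sr$, which satisfies
\begin{equation}\label{phi}
r\,[\langle\zeta',x\rangle-F^{\ast}(\zeta')]\leq\phi(F^{\ast}(\zeta')),\
\forall\zeta'\in Z.
\end{equation}
Notice that $\phi(2)\leq\phi(1)$ implies $(\theta,r+\eps)\in W$.

Let $\zeta$ and $\mu$ be as in the statement. We first bound
$F_{w}^{\ast}(\zeta)$ from below. Take $x\in\partial F^{\ast}(\zeta)$, so that
$|x|\leq1/\mu$. If $|x|\leq\frac14$, then
$F_{w}^{\ast}(\zeta)\geq F^{\ast}(\zeta)-\eps$. Otherwise, (\ref{gsup}) and
(\ref{phi}) show that $\phi$ attains its maximum at $F^{\ast}(\zeta)\leq1$.
Hence $\phi(2)\leq\phi(1)$. With $\lambda:=r/(r+\eps)$, and since $r\geq\mu$,
we get
\[
F_{w}(\lambda x)\leq F(\lambda x)+\eps/r\leq\lambda F(x)+\eps/\mu.
\]
Therefore $F_{w}^{\ast}(\zeta)\geq\lambda F^{\ast}(\zeta)-\eps/\mu\geq
F^{\ast}(\zeta)-2\eps/\mu$.

For the upper bound we check that
\begin{equation}\label{low}
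F_{w}(x)\geq\langle\zeta',x\rangle-F^{\ast}(\zeta')-\eps-2\eps|x|,\
\forall x\in\R^{n},\ \forall\zeta'\in Z.
\end{equation}
This is clear if $|x|\leq\frac14$, so let $|x|>\frac14$. If
$\phi(2)\leq\phi(1)$, then
\[
rF_{w}(x)\geq g_{w}(\theta,r+\eps)\geq g(\theta,r+\eps)-\eps
\geq r\langle\zeta',x\rangle-(r+\eps)F^{\ast}(\zeta')-\eps,
\]
and we divide by $r$. If $\phi(2)>\phi(1)$, then $\phi\leq\phi(1)$ on $[0,1]$.
By (\ref{phi}),
\[
\langle\zeta',x\rangle-F^{\ast}(\zeta')\leq\frac{\phi(1)}{r}
=\max_{\zeta''\in Z}\langle\zeta'',x\rangle-1,
\]
and (\ref{low}) follows from (\ref{cone}).

Finally, take $\zeta':=\zeta+2\eps x/|x|$ in (\ref{low}), or $\zeta':=\zeta$ if
$x=0$. By convexity, $F^{\ast}(\zeta')\leq F^{\ast}(\zeta)+2\eps/\mu$. So
$F_{w}(x)\geq\langle\zeta,x\rangle-F^{\ast}(\zeta)-4\eps/\mu$ for every $x$,
which is the required bound. \qed

\section{Sparse stable duality}

We return to an arbitrary non-empty index set $I$. For
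$w\in\R_{+}^{(I)}\setminus\{0\}$, let $\varphi_{w}$ be the infimal convolution
of the functions $(w_{i}f_{i})^{\ast}$, $i\in\supp w$. Then
\[
\inf(\mathrm{RP}_{x^{\ast}})=-f^{\ast}(x^{\ast})\quad\text{and}\quad
\sup(\mathrm{RD}_{x^{\ast}}^{w})=-\varphi_{w}(x^{\ast}).
\]
We assume from now on that
\begin{equation}\label{hyp}
(f_{i})_{i\in I}\subset\Gamma(\R^{n}),\quad f_{i}\geq0\text{ for all }i\in I,
\quad\text{and }f=\sum\nolimits_{i\in I}^{R}f_{i}\text{ is proper.}
\end{equation}

\begin{theorem}[Sparse stable duality]\label{ThMain}
Assume that (\ref{hyp}) holds. Let $T\subset\R^{n}$ be a symmetric body and
$\omega>0$, and suppose that $|f^{\ast}-\ell|\leq\omega$ on $2T$ for some
affine function $\ell$. Then for each $\eps\in\left]0,1\right]$ there is
$w\in\R_{+}^{(I)}\setminus\{0\}$ such that:\newline
$(i)$ $\card\supp w\leq C\eps^{-\alpha}$, where $\alpha$ is given by
(\ref{alpha}) and $C$ depends only on $n$,\newline
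$(ii)$ $f_{w}^{\ast}(x^{\ast})=\varphi_{w}(x^{\ast})$ for all
$x^{\ast}\in T$,\newline
$(iii)$ $|\inf(\mathrm{RP}_{x^{\ast}})-\sup(\mathrm{RD}_{x^{\ast}}^{w})|\leq
\eps\omega$ for all $x^{\ast}\in T$.
\end{theorem}

\textit{Proof.} Dividing the functions and the perturbations by $\omega$, we
may take $\omega=1$. It is enough to consider $\eps\leq1/(360n)$ and to find
$w$ satisfying $(i)$ such that
\begin{equation}\label{goal}
T\subset\inte\dom f_{w}^{\ast}\quad\text{and}\quad
|f_{w}^{\ast}-f^{\ast}|\leq C\eps\ \text{ on }T.
\end{equation}
Indeed, $f_{w}^{\ast}$ is the lsc hull of the convex function $\varphi_{w}$, so
the two coincide on $\inte\dom f_{w}^{\ast}$
\cite[Theorems 16.4 and 7.4]{Roc}. Thus (\ref{goal}) gives $(ii)$, and it gives
$(iii)$ after dividing $\eps$ by a constant.

We first reduce the problem to a finite family. Suppose that $I$ is infinite,
and let $\varphi(x^{\ast}):=-\sup(\mathrm{RD}_{x^{\ast}})$. By
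\cite[Lemmas 7.1 and 7.2]{DGV}, under (\ref{hyp}) the function $\varphi$ is
convex and its lsc hull is $f^{\ast}$. Hence $\varphi=f^{\ast}$ on
$\inte(2T)$, and the functions $(\sum_{i\in J}f_{i})^{\ast}$ decrease to
$f^{\ast}$ there as $J$ increases. For large $J$ they are finite at the
vertices of a fixed polytope that lies in $\inte(2T)$ and contains
$\frac32T$ in its interior. They are then continuous on $\frac32T$, and by
Dini's theorem one of them is within $\eps$ of $f^{\ast}$ on $\frac32T$. We may
therefore assume that $I$ is finite and that $|f^{\ast}-\ell|\leq2$ on
$\frac32T$.

Next, let $Y$ be the affine hull of $\dom f$. Its complement is a union of at
most $2n$ open half-spaces. By Helly's theorem, each of them is disjoint from
the intersection of at most $n$ of the sets $\dom f_{i}$. So there is
$J_{0}\subset I$, with $1\leq\card J_{0}\leq2n^{2}$, such that
$\bigcap_{i\in J_{0}}\dom f_{i}\subset Y$. We shall require
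\begin{equation}\label{J0}
w_{i}=1,\ \forall i\in J_{0},
\end{equation}
which ensures that $w\neq0$ and $\dom f_{w}\subset Y$. If $Y$ is a single point
$a$, Carath\'{e}odory's theorem gives a weight with at most $2n^{2}+1$ non-zero
entries that satisfies (\ref{J0}) and $f_{w}(a)=f(a)$. Then $f_{w}=f$, and we
are done. So let $n':=\dim Y\geq1$.

We now normalize the problem. Put $T_{0}:=T-c_{T}$ and
\[
\tilde f:=f-\langle c_{T},\cdot\rangle+f^{\ast}(c_{T}),\qquad
K:=[\tilde f\leq1].
\]
Then $\inf\tilde f=0$. If $\bar x$ is the gradient of $\ell$, we have
$\tilde f^{\ast}(y^{\ast})\leq\langle y^{\ast},\bar x\rangle+4$ for
$y^{\ast}\in\frac32T_{0}$. By the symmetry of $T_{0}$, it follows that
\[
|\langle y^{\ast},x-\bar x\rangle|\leq5,\ \forall x\in K,\
\forall y^{\ast}\in\tfrac32T_{0}.
\]
So $K$ is compact, and its affine hull is $Y$. By John's theorem there is an
affine bijection $A:\R^{n'}\to Y$, $A(x)=a+A_{0}x$, with
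$\B\subset A^{-1}(K)\subset n\B$. Let $h:=\tilde f\circ A$. Since $a\in K$,
\[
h^{\ast}(A_{0}^{\top}y^{\ast})=\tilde f^{\ast}(y^{\ast})-\langle
y^{\ast},a\rangle\leq9,\ \forall y^{\ast}\in\tfrac32T_{0}.
\]
The function $h$ is non-negative, vanishes at a point of $n\B$, and exceeds $1$
outside $n\B$. By convexity $h(x)\geq|x|/(3n)-2$, so $h^{\ast}\leq2$ on
$\frac{1}{3n}\B$. Taking convex combinations with coefficients $\frac23$ and
$\frac13$, we obtain
\begin{equation}\label{hstar}
h^{\ast}\leq9\quad\text{on }A_{0}^{\top}T_{0}+\tfrac{1}{9n}\B.
\end{equation}

Each $f_{i}\circ A$ is finite on $\B$, so it has a tangent $\ell_{i}$ at $0$.
Put $F_{i}:=(f_{i}\circ A-\ell_{i})/10$ and $F:=\sum_{i}F_{i}$. Then
\[
10F=h-h(0)-\langle p,\cdot\rangle
\]
for some $p\in\partial h(0)$. As $0\leq h\leq1$ on $\B$, we have $|p|\leq1$,
and (\ref{norm}) holds in $\R^{n'}$. Define
\[
\zeta(x^{\ast}):=\tfrac{1}{10}\big(A_{0}^{\top}(x^{\ast}-c_{T})-p\big).
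\]
Since $10F^{\ast}(\zeta)=h^{\ast}(10\zeta+p)+h(0)$, (\ref{hstar}) shows that
$F^{\ast}\leq1$ on $\zeta(x^{\ast})+\frac{1}{90n}\B$ for $x^{\ast}\in T$. With
$\mu:=1/(180n)$, we thus have $F^{\ast}\leq1$ on $\zeta(x^{\ast})+\mu\B$ for
all $x^{\ast}$ in a neighborhood of $T$.

Apply Proposition \ref{PropCore} in $\R^{n'}$, choosing the vectors $b_{i}$ so
that the preserved equations are (\ref{J0}) and
$\sum_{i}w_{i}\ell_{i}=\sum_{i}\ell_{i}$. Here $q\leq2n^{2}+n+1$, and the
exponent in (\ref{alpha}) increases with the dimension, so $(i)$ holds. Both
$f$ and $f_{w}$ are $+\infty$ outside $Y$, and
\[
f\circ A=10F+\sum_{i}\ell_{i},\qquad f_{w}\circ A=10F_{w}+\sum_{i}\ell_{i}.
\]
Consequently, on a neighborhood of $T$,
\[
|f_{w}^{\ast}(x^{\ast})-f^{\ast}(x^{\ast})|
=10\,|F_{w}^{\ast}(\zeta(x^{\ast}))-F^{\ast}(\zeta(x^{\ast}))|\leq40\eps/\mu,
\]
which proves (\ref{goal}). \qed

\begin{remark}\label{RemW}
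The weights cannot be dispensed with. Let $N$ of the functions be equal to
$|\cdot|^{2}/(2N)$ and the others be zero, so that $f=\frac12|\cdot|^{2}$ for
every $N$. If $\card J\leq N/2$, then
$(\sum_{i\in J}f_{i})^{\ast}\geq2f^{\ast}$.
\end{remark}

\begin{remark}
Let $(f_{i})_{i\in I}\subset\Gamma(\R^{n})$ have arbitrary signs, and assume
that its robust sum $f$ is proper and non-negative. Non-negativity holds, for
instance, when the system $\{f_{i}(x)\leq0,\ i\in I\}$ is inconsistent. By
\cite[Lemma 2.2]{DGV}, $f$ is also the robust sum of the positive parts
$f_{i}^{+}$, and Theorem \ref{ThMain} can be applied to that family.
\end{remark}

On a compact feasible set the assumption on $f^{\ast}$ is automatic, and the
same finite sum also serves non-linear perturbations. To see this we use, for
$0\leq\psi\in\Gamma(\R^{n})$ and $L>0$, the Lipschitz regularization
\begin{equation}\label{PH}
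\widehat{\psi}(x):=\min_{y}\,[\psi(y)+2L|x-y|]
=\sup_{|x^{\ast}|\leq2L}[\langle x^{\ast},x\rangle-\psi^{\ast}(x^{\ast})].
\end{equation}

\begin{corollary}[Lipschitz perturbations]\label{Cor}
Assume that (\ref{hyp}) holds. Let $X\subset\R^{n}$ be a compact convex set
that meets $\dom f$ and has diameter at most $R>0$. For all $L>0$ and
$\eps\in\left]0,1\right]$ there is $w\in\R_{+}^{(I)}\setminus\{0\}$, with
$\card\supp w\leq C\eps^{-\alpha}$, such that every $L$-Lipschitz function
$h:\R^{n}\to\R$, convex or not, satisfies
\[
\big|\min_{X}(f+h)-\min_{X}(f_{w}+h)\big|\leq\eps LR.
\]
Moreover, each minimizer of $f_{w}+h$ on $X$ is within distance $\eps R$ of an
$\eps LR$-minimizer of $f+h$ on $X$.
\end{corollary}

\textit{Proof.} Add the indicator function of $X$ to each $f_{i}$, and take
$T:=2L\B$. For $\bar x\in X$, the conjugate $f^{\ast}$ is within $4LR$ of
$f^{\ast}(0)+\langle\cdot,\bar x\rangle$ on $2T$. Theorem \ref{ThMain}, applied
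with $\eps/8$, and (\ref{PH}) give $|\widehat{f}-\widehat{f_{w}}|\leq\eps LR/2$
on $\R^{n}$. Since $\inf(\psi+h)=\inf(\widehat{\psi}+h)$, the two optimal
values differ by at most $\eps LR/2$.

Let $x_{w}$ minimize $f_{w}+h$, and let $y$ attain the minimum that defines
$\widehat{f}(x_{w})$. Then
\[
(f+h)(y)+L|y-x_{w}|\leq(f_{w}+h)(x_{w})+\tfrac12\eps LR\leq\min(f+h)+\eps LR,
\]
which proves the last assertion. \qed

\section{Optimality of the number of terms}

Both lower bounds are attained by robust-$L_{1}$ residuals of linear inequality
systems. The functions $f_{i}$ below are finite, so that
$\varphi_{w}=f_{w}^{\ast}$ everywhere. The first example is the classical
obstruction to approximating a ball by polyhedra.

\begin{example}\label{Ex1}\rm
Let $n\geq2$, and let $f_{a}(x):=(\langle a,x\rangle-1)^{+}$, where $a$ ranges
over the unit sphere. Then $f$ is the indicator function of $\B$ and
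$f^{\ast}=|\cdot|$, so we can take $T=\B$ and $\omega=1$. For each $a$, the
unit vectors $e$ with $\langle a,e\rangle>1/(1+2\eps)$ form a cap of measure at
most $C\eps^{(n-1)/2}$. If $\card\supp w<c\,\eps^{-(n-1)/2}$, some unit vector
$e$ lies in none of the caps with $a\in\supp w$. Then $f_{w}((1+2\eps)e)=0$,
and $f_{w}^{\ast}(e)\geq f^{\ast}(e)+2\eps$.
\end{example}

The second example is a discrete counterpart of the harmonic analysis argument
of \cite{BLM}.

\begin{example}\label{Ex2}\rm
Write $x=(\xi,t)\in\R^{n-1}\times\R$. Let $q\geq1$ be an integer, and put
$N:=q^{n}$, $L:=\sqrt{n}$ and $R:=2n+4$. The family consists of the $N$
functions
\[
f_{a,b}(\xi,t):=\frac1N\Big(t-\frac{\langle a,\xi\rangle+b}{q}\Big)^{+},\qquad
(a,b)\in\{0,\dots,q-1\}^{n-1}\times\{0,\dots,q-1\},
\]
together with infinitely many copies of each function
$(\langle e,\cdot\rangle-R)^{+}$, $|e|=1$. The sum $k:=\sum_{a,b}f_{a,b}$ is
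$L$-Lipschitz, and $f$ equals $k$ on $R\B$ and $+\infty$ elsewhere. We can take
$T=2L\B$ and $\omega=4LR$. Assume that
\[
\card\supp w\leq N/2\quad\text{and}\quad|f^{\ast}-f_{w}^{\ast}|\leq\eta\leq1
\ \text{ on }T.
\]
We shall show that
\begin{equation}\label{lb}
\eta\geq c\,q^{-(n+3)/2}.
\end{equation}

We first prove that $|f_{w}-k|\leq3\eta$ on $(R-2)\B$. By (\ref{PH}),
$|\widehat{f}-\widehat{f_{w}}|\leq\eta$. Also $\widehat{f}\geq k$, with
equality on $R\B$. Hence $f_{w}\geq k-\eta$ everywhere. Let $|x|\leq R-2$,
$r:=2\eta/L$ and $x'\in x+r\B$. There is $y$ with
\[
f_{w}(y)+2L|x'-y|\leq k(x')+\eta.
\]
This forces $|x'-y|\leq r$ and $f_{w}(y)\leq k(x)+3\eta$. Thus
\[
x+r\B\subset[f_{w}\leq k(x)+3\eta]+r\B,
\]
and comparing support functions gives $f_{w}(x)\leq k(x)+3\eta$.

On $R\B$ we have $f_{w}-k=\sum_{a,b}(w_{a,b}-1)f_{a,b}$. Put
$c_{a,b}:=(w_{a,b}-1)/N$ and $\delta:=1/(4q)$. The second difference of this
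sum in $t$, with step $\delta$, is
\[
G(\xi,t)=\sum_{a,b}c_{a,b}\Big(\delta-\Big|t-\frac{\langle a,\xi\rangle+b}{q}
\Big|\Big)^{+}.
\]
For $\xi\in[0,1]^{n-1}$, it vanishes unless $-1\leq t\leq n+1$, and
$|G|\leq12\eta$. Its Fourier transform in $t$ is
\[
\Big(\frac{\sin\pi\delta\lambda}{\pi\lambda}\Big)^{2}\sum_{a,b}c_{a,b}
\exp\Big(-2\pi\mathrm{i}\,\frac{\lambda}{q}\,(\langle a,\xi\rangle+b)\Big).
\]
For $q\leq\lambda\leq2q$, the first factor is at least $c\,q^{-2}$. The
exponentials with different $a$ are orthogonal on
$\xi\in[0,q/\lambda]^{n-1}$, a cube of volume at least $2^{1-n}$. Those with
different $b$ are orthogonal on $\lambda\in[q,2q]$. Integrating first in $\xi$
and then in $\lambda$, we obtain from Plancherel's theorem
\[
C\eta^{2}\geq\int_{[0,1]^{n-1}}\int_{\R}G^{2}\,dt\,d\xi
\geq c\,q^{-3}\sum_{a,b}c_{a,b}^{2}.
\]
At least $N/2$ of the numbers $c_{a,b}$ are equal to $-1/N$. So the last sum is
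at least $\frac12q^{-n}$, and (\ref{lb}) follows.
\end{example}

\begin{theorem}[Optimality]\label{ThLow}
For each $n\geq1$ there is $c>0$ with the following property. For every
$\eps\in\left]0,1\right]$ there are a family of positive parts of affine
functions on $\R^{n}$, a ball $T$ and a number $\omega$, satisfying the
assumptions of Theorem \ref{ThMain}, such that every
$w\in\R_{+}^{(I)}\setminus\{0\}$ with property $(iii)$ of that theorem
satisfies $\card\supp w\geq c\,\eps^{-\alpha}$.
\end{theorem}

\textit{Proof.} For $n\geq3$ we have $\alpha=(n-1)/2$, and Example \ref{Ex1}
applies. Let $n\leq2$, so that $\alpha=\beta$. Since $\card\supp w\geq1$, we
may assume that $\eps$ is small. In Example \ref{Ex2}, take $\eta:=\eps\omega$,
and let $q$ be the largest integer for which (\ref{lb}) fails. Then
$q\geq c\,\eps^{-2/(n+3)}$, and property $(iii)$ forces
\[
\card\supp w>q^{n}/2\geq c\,\eps^{-\beta}.\qquad\Box
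\]

\end{document}
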